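\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\title{On the Number of Colours Needed for Plurality Illusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social network exhibits plurality illusion when one opinion is the most popular overall, yet every agent sees some other opinion strictly more often among its neighbours. With two opinions this requires a special structure and never happens in a regular network. We ask whether a fixed number of opinions removes the need for such structure, and we show that it does. There are absolute constants $K$ and $d_0$ such that every network on $n$ agents with all degrees between $d_0$ and $n/2$ admits a plurality illusion with $K$ opinions, where local ties between wrong opinions are allowed. Moreover, an agent of degree $d$ sees the true winner trail by $\Omega(\sqrt d)$ votes. This order is best possible, and $K$ cannot be taken to be three.
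\end{abstract}

\section{Introduction}

People estimate what society thinks by looking at their friends, and the estimate can be wrong for many of them at once. \citet{lerman} gave the name \emph{majority illusion} to the situation in which a global minority appears locally to be a majority. For this to happen to everybody, the minority has to be better connected than the majority. In a regular network each agent is seen equally often, so the true majority is ahead in some neighbourhood.

Many choices, however, involve more than two options. \citet{grandi22}, who proved that it is NP-complete to decide whether a network admits majority illusion, close their paper with a remark on this case. They exhibit a network of thirteen agents in which three colours can mislead everyone about the plurality winner, although two colours cannot. Figure~\ref{fig:example} shows the same effect in a regular network. Different agents can now be misled in different directions, so no colour has to be overrepresented on average.

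\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,minimum size=5mm,inner sep=0pt,font=\small}]
\foreach \x/\col/\lab in {1/red/r,2/red/r,3/red/r,4/blue/b,5/blue/b}
  \node[fill=\col!30] (a\x) at (\x,1.4) {\lab};
\foreach \x/\col/\lab in {1/green/g,2/green/g,3/green/g,4/blue/b,5/blue/b}
  \node[fill=\col!30] (b\x) at (\x,0) {\lab};
\foreach \x in {1,...,5} \foreach \y in {1,...,5} \draw (a\x)--(b\y);
\end{tikzpicture}
\caption{Blue has four votes, while red and green have three each. Every agent sees blue lose by three votes to two.}\label{fig:example}
\end{figure}

Both networks were chosen to make the illusion work. This raises a question which, to our knowledge, has not been asked. Does the network matter at all, or can some fixed number of options mislead every agent, however the agents are connected?

\paragraph{Our contribution.}
We show that degree bounds alone are enough. For every $\alpha\in(0,1)$ there are $K$ and $d_0$ such that every network on $n$ agents with degrees between $d_0$ and $(1-\alpha)n$ can be labelled with $K$ colours so that the plurality winner strictly loses in every neighbourhood (Theorem~\ref{thm:main}). In a neighbourhood of size $d$ it loses by $\Omega_\alpha(\sqrt d)$ votes. The result also holds for directed networks, and the labelling can be found in expected polynomial time in the real-RAM model.

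We then determine some limits of this result. Three colours do not suffice for $\alpha=\frac12$ (Theorem~\ref{thm:three}), the order $\sqrt d$ cannot be improved, and neither degree bound can be dropped.

We allow several wrong colours to tie for first place in a neighbourhood, so our agents are mistaken under every tie-breaking rule. The definition of \citet{grandi22} also asks for a unique local winner. We show that the theorem becomes false for directed networks under this extra requirement. For undirected networks that variant remains open.

\paragraph{Other related work.}
Three lines of research bear on our results.

{\em Existence of Illusion.}
The relation between local and global majorities was studied by \citet{fishburn} and is surveyed by \citet{peleg}. The closest result to ours is due to \citet{venema}. They prove that every graph has a two-colouring in which more than half of the agents are under a weak illusion, where seeing a tie instead of the winner, or a winner instead of a tie, counts as an error. \citet{broersma} extends their study, in particular to directed networks. At the price of more colours and two degree bounds, we mislead all agents, and each of them sees the winner lose.

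{\em Complexity of Illusion.}
The parameterised complexity of detecting two-colour illusions is analysed by \citet{grandi23} and \citet{schierreich}. Their elimination is considered by \citet{dippel} and, for directed networks, by \citet{jana}.

{\em Planks and Discrepancy.}
Our main tool is a colouring under which each of a given family of sets is unbalanced. It rests on a variant of the complex plank theorem of \citet{ball}. The idea of maximising a product of complex linear forms comes from the proofs of that theorem, and we follow the version of \citet{ortega}. We add a barrier which keeps every coordinate bounded, and we assign a separate colour to the coordinates which approach it. For rounding we use the solution of the Koml\'os problem by \citet{gfl-a,gfl-b} (see also \citealp{karingula}).

\paragraph{Paper structure.}
Section~\ref{sec:prelim} fixes the notation and states the results we rely on. Section~\ref{sec:inducing} constructs the labelling, and Section~\ref{sec:resisting} gives the negative results. Section~\ref{sec:conclusions} lists open problems. The proofs of three technical lemmas are in the appendix.

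\section{Preliminaries}\label{sec:prelim}

A \emph{social network} $(N,E)$ consists of a set $N$ of $n$ agents and an irreflexive, symmetric relation $E$ on $N$. In a \emph{directed} network, $E$ need not be symmetric. The \emph{neighbourhood} of $i$ is $E(i)=\{j:(i,j)\in E\}$, and the \emph{degree} of $i$ is $d_i=|E(i)|$. For a function $z$ and a set $S$ we write $z(S)=\sum_{u\in S}z(u)$, and $\mathbf 1_S$ denotes the indicator of $S$.

\paragraph{Labellings.}
A \emph{labelling} is a map $f$ from $N$ to a finite set of colours, not all of which have to be used. Let $\#_c(S)$ be the number of agents of colour $c$ in $S$. The \emph{plurality winner} of $S$, if it exists, is the unique colour maximising $\#_c(S)$. We only consider labellings in which $N$ has a plurality winner, and we call this colour \emph{blue}, or $b$. The \emph{deficit} of an agent $i$ is
\[
\max_{c\neq b}\#_c(E(i))-\#_b(E(i)).
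\]

\begin{definition}[Plurality illusion]
A labelling \emph{induces a plurality illusion} if every agent has a positive deficit. A network \emph{admits a plurality illusion with $K$ colours} if some labelling with at most $K$ colours induces one.
\end{definition}

We call the illusion \emph{decisive} if, in addition, every neighbourhood has a plurality winner. This is the notion in the appendix of \citet{grandi22}. With two colours, both notions coincide with their $1$-majority illusion.

\paragraph{Tools.}
We use the following form of the Koml\'os bound \citep[Theorem~1.1]{gfl-b}. Given real vectors $v_1,\dots,v_m$ of Euclidean norm at most $1$, one can find signs $\sigma_j\in\{-1,1\}$ with
\begin{equation}\label{eq:komlos}
\Big\|\sum_j\sigma_jv_j\Big\|_\infty\le 8272
\end{equation}
in deterministic polynomial time in the unit-cost real-RAM model. All running times below refer to this model. We also use the Chernoff bound
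\begin{equation}\label{eq:chernoff}
\Pr(|X-\mu|\ge x)\le 2e^{-x^2/(3\mu)}\qquad(0\le x\le\mu),
\end{equation}
which holds for a binomial or hypergeometric variable $X$ with mean $\mu$ \citep[Corollary~2.3 and Theorem~2.10]{jlr}.

\section{Inducing Illusion}\label{sec:inducing}

Our plan is to set aside a part of the network, called the \emph{arena}, and to split it at random into $k$ classes of equal size. One class becomes blue. Nearly every agent then sees some other class more often, but a fraction $O(1/k)$ may not. To deal with these agents we keep half of the classes in reserve, merge them into \emph{pools}, and split each pool again in a way tailored to them. The rest of the network takes care of agents with an atypical view of the arena.

Fix a rational $\alpha\in(0,\frac12]$ and put
\[
\kappa=17000,\qquad r=\Big\lceil\frac{16}{\alpha}\Big\rceil,\qquad
\lambda=\frac{8(100\kappa r)^2}{\alpha},\qquad \varepsilon=\frac{\alpha}{250\lambda}.
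\]
Let $k$ be the least positive multiple of $2r$ with $k/\ln k>32000/\varepsilon$, and let $\tau=\alpha/(6k^2)$. Finally, let $d_0$ be sufficiently large in terms of all these constants. In this section $(N,E)$ is a possibly directed network with $d_0\le d_i\le(1-\alpha)n$ for all $i$. In particular, $n>d_0$.

\paragraph{Pools.}
We first look for a bounded function which sums to zero on a pool but has a large sum on each of several given subsets. We allow complex values, which lets us increase one of these sums without decreasing the others on a logarithmic average.

\begin{lemma}\label{lem:plank}
Let $T_1,\dots,T_m$ be non-empty proper subsets of a finite set $P$. Let $w_j\le a_j$ be positive integers, and let $W=\sum_jw_j$. In time polynomial in $|P|$ and $W$ one can find $z:P\to\mathbb C$ and $H\subseteq P$ such that:
\begin{enumerate}
\item[(i)] $z(P)=0$, and $|z(u)|<1$ for all $u\in P$;
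\item[(ii)] $|H|\le7W$;
\item[(iii)] if both $T_j\setminus H$ and $P\setminus(T_j\cup H)$ have at least $a_j$ elements, then $|z(T_j)|\ge\sqrt{w_ja_j}/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z$ satisfying (i), let $H=\{u:|z(u)|>\frac12\}$ and
\[
\Phi(z)=\prod_{j}|z(T_j)|^{2w_j}\prod_{u\in P}\big(1-|z(u)|^2\big).
\]
Suppose that $\Phi(z)>0$ and that (ii) or (iii) fails. We show how to multiply $\Phi$ by at least $\frac54$ while keeping (i).

If (ii) fails, replace $z$ by $z/2$. The first product is multiplied by $4^{-W}$. In the second, no factor decreases, and each factor with $u\in H$ is multiplied by at least $\frac54$. As $|H|\ge7W+1$ and $(\frac54)^7>4$, this suffices.

Now let (iii) fail for $j$. Choose $X\subseteq T_j\setminus H$ and $Y\subseteq P\setminus(T_j\cup H)$, both of size $a_j$, and put $h=\mathbf 1_X-\mathbf 1_Y$. Take a rational $\rho$ with $\frac18\sqrt{w_j/a_j}\le\rho\le\frac14\sqrt{w_j/a_j}$. Since $\rho\le\frac14$, the function $z_\theta=z+\rho e^{\mathrm i\theta}h$ satisfies (i) for every angle $\theta$. Let $\theta$ be uniformly distributed. By Jensen's formula, for every $l$,
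\[
\mathbb E\ln|z_\theta(T_l)|=\ln\max\{|z(T_l)|,\ \rho|h(T_l)|\}\ge\ln|z(T_l)|.
\]
For $l=j$ we gain at least $\ln2$, because $\rho h(T_j)=\rho a_j\ge\sqrt{w_ja_j}/8>2|z(T_j)|$.

The function $\ln(1-|\zeta|^2)+6|\zeta|^2$ has Laplacian $24-4/(1-|\zeta|^2)^2$, which is positive for $|\zeta|\le\frac34$. Hence, for $u\in X\cup Y$, the mean value inequality gives
\[
\mathbb E\ln\big(1-|z_\theta(u)|^2\big)\ge\ln\big(1-|z(u)|^2\big)-6\rho^2.
\]
Altogether,
\[
\mathbb E\ln\Phi(z_\theta)-\ln\Phi(z)\ge2w_j\ln2-12a_j\rho^2\ge\big(2\ln2-\tfrac34\big)w_j>\ln1.8.
\]
So $g(\theta)=\Phi(z_\theta)$ has maximum at least $1.8\,\Phi(z)$. It is a non-negative trigonometric polynomial of degree at most $D=W+|P|$, and Bernstein's inequality gives $|g'|\le D\max g$. We try $O(D)$ rational points of the unit circle, chosen so that every angle is within $1/(4D)$ of one of them. One of these has $g\ge\frac34\max g>\frac54\Phi(z)$.

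Start from $z=\frac12(\mathbf 1_{\{u_0\}}-1/|P|)$ for any $u_0\in P$. Initially $\Phi\ge(2|P|)^{-2W}(\frac34)^{|P|}$, and always $\Phi\le|P|^{2W}$. Thus (ii) and (iii) hold after $O(W\log|P|+|P|)$ improvements.
\end{proof}

The next lemma turns fractional colourings into partitions.

\begin{lemma}\label{lem:round}
Let $A$ be a real matrix whose columns are indexed by $P$ and have Euclidean norm at most $1$. Let $p_1,\dots,p_q:P\to[0,1]$ sum to $1$ at every point. In polynomial time one can partition $P$ into $R_1,\dots,R_q$ so that, for every row $j$ and every $c$,
\[
\Big|\sum_{u\in R_c}A_{ju}-\sum_{u\in P}A_{ju}p_c(u)\Big|\le\kappa.
\]
\end{lemma}

We can now split a pool into small classes so that each given set is concentrated in one of them. There are two obstacles: elements which lie in many sets, and the set $H$ of Lemma~\ref{lem:plank}. Both are small, so each can be favoured by a colour of its own.

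\begin{lemma}\label{lem:pool}
Let $|P|=rs$ for a positive integer $s$. Let $T_1,\dots,T_m\subseteq P$ be non-empty, and let $t_1,\dots,t_m$ be integers such that
\[
|T_j|\le\Big(1-\frac\alpha4\Big)|P|,\qquad \sqrt{|T_j|}\le t_j\le\varepsilon|T_j|,\qquad\sum_j\frac{t_j^2}{|T_j|}\le\varepsilon|P|.
\]
In polynomial time one can find $r$ disjoint subsets of $P$, each of size less than $s$, such that every $T_j$ has at least $|T_j|/r+t_j$ elements in one of them.
\end{lemma}

\begin{proof}
Define the \emph{load} of $u\in P$ as $\sum_{j:u\in T_j}t_j^{-2}$. The loads sum to
\[
\sum_j\frac{|T_j|}{t_j^2}\le m\le\sum_j\frac{t_j^2}{|T_j|}\le\varepsilon|P|\le s.
\]
So some set $R_0$ of size $s$ contains all elements of load greater than $1$. Call $j$ \emph{settled} if $|T_j\cap R_0|\ge|T_j|/r+2t_j$. Put $P'=P\setminus R_0$ and $T'_j=T_j\cap P'$. For unsettled $j$ we have
\begin{equation}\label{eq:unsettled}
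\frac{|T'_j|}{r-1}\ge\frac{|T_j|}r-t_j,\qquad|T'_j|\ge\frac34|T_j|,\qquad|P'\setminus T'_j|\ge\frac{3\alpha}{16}|P|.
\end{equation}

Apply Lemma~\ref{lem:plank} to $P'$ and the unsettled sets $T'_j$, with
\[
w_j=\big\lceil\lambda t_j^2/|T_j|\big\rceil,\qquad a_j=\big\lceil\alpha|T_j|/8\big\rceil.
\]
This is allowed, as $w_j\le2\lambda t_j^2/|T_j|\le2\lambda\varepsilon^2|T_j|\le a_j$. We have $W\le2\lambda\varepsilon|P|$, and so we obtain $z$ and $H$ with $|H|\le\alpha|P|/16$. Let $y_1,\dots,y_6$ be the functions
\[
\pm\operatorname{Re}z,\qquad\pm\operatorname{Im}z,\qquad\pm\big(\mathbf 1_H-|H|/|P'|\big)
\]
on $P'$. Each takes values in $[-1,1]$ and sums to zero.

We claim that every unsettled $j$ has $y_c(T'_j)\ge3\kappa rt_j$ for some $c\le6$. By \eqref{eq:unsettled}, the set $P'\setminus(T'_j\cup H)$ has at least $\alpha|P|/8$ elements, and hence at least $a_j$. If also $|T'_j\setminus H|\ge a_j$, then
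\[
|z(T'_j)|\ge\frac{t_j}{16}\sqrt{\frac{\lambda\alpha}8}\ge6\kappa rt_j,
\]
and one of the first four functions works. Otherwise $|T'_j\cap H|\ge|T_j|/2$. As $|H|/|P'|\le\frac14$, the function $\mathbf 1_H-|H|/|P'|$ then has sum at least $|T_j|/4\ge t_j/(4\varepsilon)\ge3\kappa rt_j$ on $T'_j$. This proves the claim.

Set $y_c=0$ for $6<c\le r-1$, and $p_c=(1+y_c)/(r-1)$ for $1\le c\le r-1$. These functions sum to $1$ at every point, and $p_c(P')=s$. Apply Lemma~\ref{lem:round} on $P'$ to the matrix with the row $\frac12\mathbf 1_{P'}$ and a row $\mathbf 1_{T'_j}/(2t_j)$ for each unsettled $j$. Its columns have norm at most $1$ by the choice of $R_0$. We get classes $R_1,\dots,R_{r-1}$ of size at most $s+2\kappa$. For unsettled $j$ and the index $c$ from the claim,
\[
|R_c\cap T_j|\ge\frac{|T'_j|}{r-1}+3\kappa t_j-2\kappa t_j\ge\frac{|T_j|}r+(\kappa-1)t_j.
\]
Finally, delete one element of $R_0$ and at most $2\kappa+1$ elements of each other class, so that all sizes are less than $s$. The hypotheses give $t_j\ge\sqrt{|T_j|}\ge1/\varepsilon\ge3$. So every $T_j$, settled or not, keeps at least $|T_j|/r+t_j$ elements in some class.
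\end{proof}

\paragraph{The arena.}
We return to the network and choose the set which will contain all blue agents.

\begin{lemma}\label{lem:arena}
In expected polynomial time one can find $U\subseteq N$ such that $k$ divides $|U|$, $|U|\ge n/5$, and every agent $i$ satisfies
\[
|E(i)\cap U|\le d_i/3\qquad\text{and}\qquad|E(i)\cap U|\le(1-\alpha/2)|U|.
\]
\end{lemma}

Fix such an arena $U$. Write $s=|U|/k$ and $\mu_i=|E(i)\cap U|/k$. Note that $\mu_i\le(1-\alpha/2)s$, and that $s-1\ge n/(6k)$ since $n$ is large.

\paragraph{Four types of agents.}
Consider a partition of $U$ into classes $Q_1,\dots,Q_k$ of size $s$. Put $X_{ic}=|E(i)\cap Q_c|$ and $M_i=\max_c|X_{ic}-\mu_i|$. We give each agent $i$ the first of the following types that applies:
\begin{itemize}
\item \emph{remote}, if $|E(i)\cap U|\le d_i/(18k)$;
\item \emph{skewed}, if $M_i>\varepsilon\mu_i$;
\item \emph{easy}, if $X_{ic}\ge X_{i1}+\tau\sqrt{\mu_i}$ for some $c\in\{2,\dots,k/2\}$;
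\item \emph{stubborn}, otherwise.
\end{itemize}
An agent who is not remote has $\mu_i>d_i/(18k^2)$. So, by the choice of $d_0$, we may assume that $\mu_i$ exceeds any constant depending on $\alpha$. An agent who is easy or stubborn also satisfies, for every $c$,
\begin{equation}\label{eq:typical}
\mu_i/2\le X_{ic}\le\min\{2\mu_i,\ (1-\alpha/4)s\}.
\end{equation}
The \emph{cost} of a stubborn agent $i$ is $Z_i=1+M_i^2/\mu_i$.

\begin{lemma}\label{lem:types}
In expected polynomial time one can find a partition $Q_1,\dots,Q_k$ in which the degrees of the skewed agents sum to at most $n/(6k)$, and the costs of the stubborn agents sum to at most $100\,n\ln k/k$.
\end{lemma}

Fix such a partition. Group $Q_{k/2+1},\dots,Q_k$ into $k/(2r)$ pools, each a union of $r$ classes.

\begin{lemma}\label{lem:stubborn}
In polynomial time one can find $k/2$ disjoint subsets of the union of the pools, each of size less than $s$, such that every stubborn agent $i$ has at least $X_{i1}+\sqrt{\mu_i}$ neighbours in one of them.
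\end{lemma}

\begin{proof}
For stubborn $i$, let $t_i=\lceil2M_i+\sqrt{2r\mu_i}\,\rceil$. As $\mu_i$ is large, $t_i\le2M_i+2\sqrt{r\mu_i}\le3\varepsilon\mu_i$. Let $P$ be any pool and $T=E(i)\cap P$. By \eqref{eq:typical},
\[
r\mu_i/2\le|T|\le\min\{2r\mu_i,\ (1-\alpha/4)|P|\}.
\]
Therefore $\sqrt{|T|}\le t_i\le\varepsilon|T|$, and
\[
\frac{t_i^2}{|T|}\le\frac{8M_i^2+8r\mu_i}{r\mu_i/2}\le16Z_i.
\]

Give agent $i$ the weight $16Z_i$. Since $s$ is large, each weight is at most $16+16\varepsilon^2s\le\varepsilon rs/2$. By the choice of $k$, the total weight is at most
\[
\frac{1600\,n\ln k}k<\frac{\varepsilon n}{20}\le\frac k{2r}\cdot\frac{\varepsilon rs}2.
\]
Assign the stubborn agents one at a time, each to a pool of least current weight. That weight is less than $\varepsilon rs/2$, so no pool ever exceeds $\varepsilon rs$.

Now apply Lemma~\ref{lem:pool} in each pool $P$ to the sets $E(i)\cap P$ of the agents assigned to it. In one of the resulting subsets, the number of neighbours of $i$ is at least
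\[
|E(i)\cap P|/r+t_i\ge(\mu_i-M_i)+2M_i+\sqrt{\mu_i}\ge X_{i1}+\sqrt{\mu_i}.\qedhere
\]
\end{proof}

\paragraph{The labelling.}
Label $Q_1$ blue, and give a separate colour to each of the following sets:
\begin{enumerate}
\item[(a)] the classes $Q_2,\dots,Q_{k/2}$, each with one agent removed;
\item[(b)] the $k/2$ sets from Lemma~\ref{lem:stubborn};
\item[(c)] $2k$ sets of size less than $s$ which partition the rest of $U$;
\item[(d)] the set $S$ which is the union of $E(i)\setminus U$ over all skewed agents $i$;
\item[(e)] $5k$ sets of size less than $s$ which partition $N\setminus(U\cup S)$.
\end{enumerate}
The sets in (e) exist because $5k(s-1)\ge5n/6\ge|N\setminus U|$. By Lemma~\ref{lem:types}, $|S|\le n/(6k)<s$. So there are at most $9k$ colours, and blue is the plurality winner.

Let us bound the deficit of an agent $i$ of each type. If $i$ is remote, it has at least $2d_i/3$ neighbours outside $U$, where at most $6k$ colours occur. One of these colours appears at least $d_i/(9k)$ times, so the deficit is at least $d_i/(18k)$. If $i$ is skewed, it has at least $2d_i/3$ neighbours in $S$ and at most $d_i/3$ blue ones. If $i$ is easy, a colour from (a) gives a deficit of at least $\tau\sqrt{\mu_i}-1\ge\tau\sqrt{\mu_i}/2$. If $i$ is stubborn, a colour from (b) gives a deficit of at least $\sqrt{\mu_i}$. In the last two cases $\sqrt{\mu_i}\ge\sqrt{d_i}/(5k)$. Every deficit is therefore at least $\tau\sqrt{d_i}/(18k)$.

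Decreasing $\alpha$ only weakens the assumption on the degrees, so taking it rational and at most $\frac12$ lost no generality. We have proved our main result.

\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1)$ there are $K$, $d_0$ and $\gamma>0$ with the following property. Every directed or undirected network on $n$ agents in which $d_0\le d_i\le(1-\alpha)n$ for all $i$ admits a plurality illusion with $K$ colours in which each agent $i$ has deficit at least $\gamma\sqrt{d_i}$. Such a labelling can be found in expected polynomial time in the unit-cost real-RAM model.
\end{theorem}

\section{Resisting Illusion}\label{sec:resisting}

We next examine how far Theorem~\ref{thm:main} can be strengthened.

\paragraph{Degree bounds.}
An agent adjacent to all others sees every blue agent except possibly itself, so its deficit is never positive. Hence some upper bound on the degrees is needed. A lower bound is needed too, and for $\alpha=\frac12$ it must exceed three.

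\begin{example}\label{ex:hubs}
\normalfont
Take a cycle on $\mathbb Z_{4m}$, with $m\ge2$, and two hubs. Join the first hub to the agents congruent to $0$ or $1$ modulo $4$, and the second hub to the rest of the cycle. All degrees lie between $3$ and $n/2$. Suppose that a labelling, with any number of colours, induces a plurality illusion. Whenever a cycle agent has a blue neighbour, its other two neighbours must share a colour other than blue.

If no cycle agent is blue, then one or two hubs are, and some other colour occurs at least twice. This is impossible. So some cycle agent is blue. Its two cycle neighbours are joined to different hubs, and therefore neither hub is blue. For a cycle agent $u$, let $v$ be its cycle neighbour joined to the first hub, and let $u^*$ be the other cycle neighbour of $v$. The map $u\mapsto u^*$ is an involution which sends blue agents to agents with the colour of the first hub. So blue is not the plurality winner, a contradiction.
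\end{example}

\paragraph{Size of the deficit.}
In a good expander, some agent always has an almost accurate view.

\begin{observation}
There are $d$-regular networks, with $d$ and $n/d$ arbitrarily large, in which every labelling leaves some agent with deficit less than $3\sqrt d$.
\end{observation}

\begin{proof}
For every prime $p\equiv1\pmod4$, \citet{lps} construct arbitrarily large regular graphs of degree $d=p+1$ whose adjacency matrix $A$ has norm at most $2\sqrt d$ on the vectors with sum zero. Let $V_c$ be the class of colour $c$, and write $A\mathbf 1_{V_c}=(d|V_c|/n)\mathbf 1_N+e_c$. Then $\|e_c\|_2^2\le4d|V_c|$. Summing over $c$, we find an agent $i$ with $\sum_ce_c(i)^2\le4d$. As $|V_c|<|V_b|$ for $c\ne b$, the deficit of $i$ is at most $\max_{c\ne b}(e_c(i)-e_b(i))\le\sqrt{8d}$.
\end{proof}

\paragraph{Ties.}
In the generality of Theorem~\ref{thm:main}, ties between wrong colours cannot be avoided.

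\begin{observation}\label{obs:ties}
For every $m\ge2$ there is a directed network on $2m+1$ agents, with degrees $m-1$ and $m$, which admits no decisive plurality illusion with any number of colours.
\end{observation}

\begin{proof}
Let $N=\{0,\dots,2m\}$. Put $E(i)=\{i+1,\dots,i+m\}$ for $i\le m$, and $E(i)=\{i-m+1,\dots,i-1\}$ for $i>m$. In the order $0,m+1,1,m+2,\dots,2m,m$, each neighbourhood arises from the previous one by adding or removing a single agent. Such a change cannot replace one plurality winner by another. So in a decisive illusion, the same colour $c\ne b$ wins in $E(0)$ and in $E(m)$. These two sets partition $N\setminus\{0\}$, which gives $\#_c(N)\ge\#_b(N)+1$, a contradiction.
\end{proof}

\paragraph{The antipodal network.}
For $m\ge1$, let $N=\mathbb Z_{4m+2}$ and $E(i)=\{i+m+1,\dots,i+3m+1\}$. This network is undirected and $n/2$-regular. Write $\bar\imath=i+2m+1$, and observe that $E(i)$ and $E(\bar\imath)$ partition $N$. For a labelling with blue, red and green, let $\delta(i)$ be the number of red neighbours of $i$ minus the number of green ones.

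\begin{lemma}\label{lem:antipodal}
If this labelling induces a plurality illusion, then for every $i$ one of $\delta(i)$ and $\delta(\bar\imath)$ is at least $3$, and the other is at most $-3$.
\end{lemma}

\begin{proof}
Without loss of generality, red is ahead of blue in $E(i)$. Since blue is ahead of red in $N$, red trails blue by at least $2$ in $E(\bar\imath)$. So green must be ahead of blue in $E(\bar\imath)$. By the same argument, green trails blue by at least $2$ in $E(i)$. Hence $\delta(i)\ge3$ and $\delta(\bar\imath)\le-3$.
\end{proof}

Passing from $E(i)$ to $E(i+1)$ exchanges one agent for another, so $|\delta(i+1)-\delta(i)|\le2$. By Lemma~\ref{lem:antipodal}, under an illusion $\delta$ would take both signs and avoid the interval $(-3,3)$, which is impossible. This gives the following.

\begin{theorem}\label{thm:three}
There are arbitrarily large undirected $n/2$-regular networks which admit no plurality illusion with three colours. In particular, Theorem~\ref{thm:main} requires $K\ge4$ whenever $\alpha\le\frac12$.
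\end{theorem}

\section{Conclusions}\label{sec:conclusions}

With two options, regularity guarantees that some agent sees the true winner in the lead. We have shown that, once a large enough constant number of options is available, no structure within our degree bounds offers this guarantee. Several questions remain.

\begin{itemize}
\item Our proof gives $K=O(\alpha^{-4}\log(2/\alpha))$ with a very large constant, whereas our lower bound is four. Do four colours suffice when all degrees lie between a large constant and $n/2$? Do three suffice if, in addition, the maximum degree is $o(n)$?
\item Does the existence statement of Theorem~\ref{thm:main} hold for decisive illusions in undirected networks (cf.\ Observation~\ref{obs:ties})?
\item What is the least minimum degree that forces an illusion with boundedly many colours in all large networks of maximum degree at most $n/2$? By Example~\ref{ex:hubs} it is at least four.
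\item In undirected networks, can the bound $(1-\alpha)n$ be replaced by $n-d_0$?
\end{itemize}

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:round}}

We use the digit-by-digit rounding of \citet{lsv}. For rounding with several colours see also \citet{doerr}.

Choose $\ell$ minimal with $2^\ell\ge q|P|$. Round $p_1,\dots,p_{q-1}$ down to multiples of $2^{-\ell}$, and give the remainder to $p_q$. Each sum $\sum_uA_{ju}p_c(u)$ changes by at most $1$.

Suppose now that all values are multiples of $2^{-\ell}$, with $\ell\ge1$. For each $u$, the number of indices $c$ for which $2^\ell p_c(u)$ is odd is even. Split these indices into pairs. To a pair $(c,c')$ at $u$ associate the vector $A_{\cdot u}\otimes(\mathbf e_c-\mathbf e_{c'})$, where $\mathbf e_1,\dots,\mathbf e_q$ is the standard basis of $\mathbb R^q$. These vectors have norm at most $2$. By \eqref{eq:komlos}, they can be signed so that every coordinate of their sum has absolute value at most $16544$.

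For a pair with sign $\sigma$, add $\sigma2^{-\ell}$ to $p_c(u)$ and subtract it from $p_{c'}(u)$. The values stay in $[0,1]$, still sum to $1$ at every point, and are now multiples of $2^{-(\ell-1)}$. Each sum $\sum_uA_{ju}p_c(u)$ has changed by at most $16544\cdot2^{-\ell}$. Repeating this step makes the $p_c$ the indicators of a partition, with total error at most $1+16544<\kappa$. \qed

\subsection*{Proof of Lemma~\ref{lem:arena}}

Put each agent into a set $U_0$ independently with probability $\frac14$. Call $i$ \emph{crowded} if $|E(i)\cap U_0|>d_i/3$. By \eqref{eq:chernoff}, this has probability at most $2e^{-d_i/108}$. For large $d_0$, the expected sum of the degrees of the crowded agents is therefore at most
\[
n\max_{d\ge d_0}2de^{-d/108}\le\alpha n/300.
\]
By Markov's inequality, this sum is at most $\alpha n/100$ with probability at least $\frac23$.

Each $|U_0\setminus E(i)|$ is binomial with mean at least $\alpha n/4$. As $n$ is large, \eqref{eq:chernoff} and a union bound show that, with probability at least $\frac23$,
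\[
\big||U_0|-n/4\big|\le n/100\qquad\text{and}\qquad|U_0\setminus E(i)|\ge0.24\,\alpha n\ \text{ for all }i.
\]
Both events hold together with probability at least $\frac13$, and we resample until they do.

Obtain $U$ from $U_0$ by removing $E(i)$ for every crowded $i$, and then fewer than $k$ further agents so that $k$ divides $|U|$. At most $\alpha n/100+k\le\alpha n/50$ agents are removed. Hence $n/5\le|U|\le0.26\,n$. Every agent $i$ has $|E(i)\cap U|\le d_i/3$ and $|U\setminus E(i)|\ge0.22\,\alpha n\ge\alpha|U|/2$. \qed

\subsection*{Proof of Lemma~\ref{lem:types}}

Choose the partition uniformly at random. Whether an agent is remote does not depend on this choice, so fix an agent $i$ who is not. Each $X_{ic}$ is hypergeometric with mean $\mu_i$, and \eqref{eq:chernoff} gives
\begin{equation}\label{eq:tail}
\Pr(M_i^2/\mu_i\ge y)\le2ke^{-y/3}\qquad(0\le y\le\mu_i).
\end{equation}

\paragraph{Skewed agents.}
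By \eqref{eq:tail} and $\mu_i>d_i/(18k^2)$, agent $i$ is skewed with probability at most $2k\exp(-\varepsilon^2d_i/(54k^2))$. For large $d_0$, the expected sum of the degrees of the skewed agents is thus at most $n/(18k)$. The sum exceeds $n/(6k)$ with probability at most $\frac13$.

\paragraph{Stubborn agents.}
If $i$ is stubborn, then either $X_{i1}>X_{ic}$ for all $c\in\{2,\dots,k/2\}$, or $|X_{ic}-X_{i1}|<\tau\sqrt{\mu_i}$ for some such $c$. By symmetry, the first event has probability at most $2/k$.

For the second, fix $c$ and condition on the set $Q_1\cup Q_c$. This determines $a=X_{i1}+X_{ic}$, and $Q_1$ is then a uniformly random half of that set. By \eqref{eq:typical}, agent $i$ can be stubborn only if $a\ge\mu_i$ and $2s-a\ge\alpha s/2$. For such $a$, the standard estimates $\binom ax\le2^a/\sqrt a$ and $\binom{2s}s\ge4^s/(2\sqrt s)$ bound the conditional probability that $X_{i1}=x$ by
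\[
\frac{\binom ax\binom{2s-a}{s-x}}{\binom{2s}s}\le\frac{2\sqrt s}{\sqrt{a(2s-a)}}\le\frac3{\sqrt{\alpha\mu_i}}.
\]
At most $\tau\sqrt{\mu_i}+1\le2\tau\sqrt{\mu_i}$ integers $x$ satisfy $|a-2x|<\tau\sqrt{\mu_i}$. So each $c$ contributes probability at most $6\tau/\sqrt\alpha\le1/k^2$. It follows that $i$ is stubborn with probability at most $3/k$.

Put $Z_i=0$ when $i$ is not stubborn. A stubborn agent has $M_i^2/\mu_i\le\mu_i$, so \eqref{eq:tail} covers all relevant values of $y$. Splitting the integral at $y=6\ln k$, we get
\[
\mathbb EZ_i\le\frac3k+\int_0^\infty\min\Big\{\frac3k,\ 2ke^{-y/3}\Big\}\,dy\le\frac3k+\frac{18\ln k}k+\frac6k\le\frac{27\ln k}k.
\]
By Markov's inequality, the costs sum to more than $100\,n\ln k/k$ with probability at most $\frac13$.

The partition therefore has both required properties with probability at least $\frac13$. They can be checked in polynomial time, and we resample until they hold. \qed

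\end{document}
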